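# Testing Factor Models on the Losing Factors: The Worst-Case Size of a Stepwise Alpha Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lan, Wang and Zhang (2026) build a factor model by forward selection and stop when a high-dimensional alpha test, applied to the unselected factors, no longer rejects. The test assets are thus the losers of the search. We ask whether the test keeps its size, and answer for i.i.d. Gaussian returns. We first prove a finite-sample bound on the effect of $k$ selections on any test that is valid given the selected returns. It depends on the largest eigenvalue $\Lambda$ of the residual correlation matrix, but not on the number $N$ of candidates. We then show that, under growth conditions on the sample and model sizes, the level-$\lambda$ test of the first correct model on the path, with at most $k$ redundant factors, has worst-case limiting size exactly $1-\Phi(z_\lambda-\gamma)$, where $\gamma=\lim\sqrt2\,k\Lambda\log\Lambda/\sqrt N$. Finally, we give a two-factor market in which the test is correctly sized at the true model, yet the complete forward–backward procedure returns that model with probability tending to zero.

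## 1 Introduction

An asset pricing test asks whether a set of factors leaves zero alphas on a set of test assets. Its null distribution is derived with both sets fixed in advance. Feng, Lan, Wang and Zhang (2026, hereafter FLWZ) let the data choose both. Their forward stepwise evaluation (FSE) repeatedly adds the candidate that raises the Sharpe ratio most. The remaining candidates serve as test assets, and the search ends when the high-dimensional alpha (HDA) test of Pesaran and Yamagata (2024) accepts. A backward stepwise evaluation (BSE) then prunes the model using the same test.

Suppose that the search has reached a correct model. How often does the test reject it? One might expect the test to be conservative, since the factors with the largest alphas have left the test set. For the test of Gibbons, Ross and Shanken (1989, hereafter GRS), this is essentially right. For the HDA test it can be wrong. When several versions of one signal compete, the search picks the luckiest. Assets related to the winner are then measured against a lucky benchmark, and their estimated alphas all move in the same direction. A sum of squared $t$-ratios counts this single error many times.

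This paper settles two issues. (i) How much can a forward search distort a test on the factors it did not select? (ii) Does the backward stage always undo the distortion?

### 1.1 Our Methodology

We use a structural property of forward selection. A model is selected from a pool exactly when it would be selected from its own factors and no outside candidate, offered alone, would displace it. Call a candidate that would displace it a *challenger*.

Two facts then work together. A model that expects many challengers is unlikely to be selected, unless those challengers are highly correlated. And few models can expect few challengers, because a search over a randomly thinned pool still returns only one model. We prove the first fact with the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015). The second adapts the random sampling argument of Clarkson and Shor (1989). In the resulting bound, $N$ does not appear.

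**Contribution and comparison with existing methods.** The closest general guarantee is simultaneous post-selection inference (Berk et al., 2013). For models of size $k$, it leads to $t$-thresholds of order $\sqrt{k\log(N/k)}$. Bachoc, Blanchard and Neuvial (2018) reduce these under restricted isometry conditions, but the thresholds remain at least of order $\sqrt{\log N}$. Those results cover every selection rule and the selected coefficients themselves. For forward selection and tests on what is left unselected, we replace $\log(N/k)$ by $\log\Lambda$, and we show that the constant in front of $\log\Lambda$ is sharp.

Fithian et al. (2015) construct exact tests along a forward path by resampling conditionally on the selection. They replace the usual critical value. We determine when the usual one is valid for the HDA statistic, and by how much it can fail.

### 1.2 Main Findings

All results assume i.i.d. Gaussian returns. Theorem 1 is the finite-sample bound just described.

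Theorem 2 concerns the first correct model on the path, when it holds at most $k$ redundant factors. Suppose that $N\log N=o(T)$ for sample length $T$, that $k=o(\sqrt N)$, and that there are at most $\sqrt N$ risk and baseline factors. Then the HDA test is asymptotically valid if
$$k\Lambda\log\Lambda=o(\sqrt N).$$
If also $(k\log N)^3=o(T)$, this condition is necessary in the worst case, and we obtain the exact worst-case size. For a model fixed in advance, $\Lambda=o(\sqrt N)$ suffices.

Theorem 3 shows that BSE need not repair the error. In a market with two risk factors and $T\ge N^2$, the final model is wrong with probability tending to one, and it usually contains polynomially many pure noise factors.

### 1.3 Other Related Literature

Lo and MacKinlay (1990) show that sorting test portfolios on a snooped characteristic can cause severe over-rejection. Here the test assets are not sorted, and the distortion enters through the benchmark. Harvey and Liu (2021) adjust forward factor selection for multiplicity by a bootstrap. Andrews, Kitagawa and McCloskey (2024) correct the winner's own estimate, whereas we study the losers. Clusters of similar factors, which drive our examples, are documented by Jensen, Kelly and Pedersen (2023).

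Wang (2009) proves screening consistency of forward regression. It is well known that a proxy can outrank the true variables; see Kapetanios, Sarafidis and Ventouri (2026) for a recent example. Our examples use this device. The structural property above is a version of the locality axiom for violator spaces (Gärtner et al., 2008). A similar property removes a logarithm from sample compression bounds (Bousquet et al., 2020).

Section 2 sets out the framework and the general bound. Sections 3 and 4 treat the forward and backward stages. Section 5 discusses tests that withstand selection, and Section 6 concludes. Proofs are in the Appendix.

## 2 Methodology: Testing on Unselected Factors

### 2.1 Efficient Models and Stepwise Evaluation

**Assumption 1 (Returns).** The factor returns $F_1,\dots,F_T\in\mathbb R^N$ are i.i.d. $N(\mu,\Sigma)$, with $\Sigma$ positive definite.

A model is a subset $M$ of $\mathcal F=\{1,\dots,N\}$. Write $\mathbf F_M$ for its $T\times|M|$ return matrix and $N_M=N-|M|$. Regressing factor $j\notin M$ on the model gives a population alpha $\alpha_{j|M}$ and residual standard deviation $\sigma_{j|M}$. Let $R_M$ be the correlation matrix of these residuals and $\|R_M\|$ its largest eigenvalue.

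The model is *efficient* if all its alphas vanish. The subvector of $\Sigma^{-1}\mu$ outside $M$ equals the inverse residual covariance matrix times the alpha vector. Hence $M$ is efficient exactly when it contains the set of risk factors $\mathcal T=\operatorname{supp}(\Sigma^{-1}\mu)$.

Hats denote sample versions, with divisor $T$, and $\mathrm{SR}^2(M)$ is the sample maximal squared Sharpe ratio. Put
$$t_{j|M}=\frac{\sqrt T\,\hat\alpha_{j|M}}{\hat\sigma_{j|M}\sqrt{1+\mathrm{SR}^2(M)}},\qquad Q(M)=\sum_{j\notin M}t_{j|M}^2 .$$
The statistic used by FLWZ is
$$\mathrm{HDA}(M)=\frac{Q(M)-N_M}{\sqrt{2V(M)}},\qquad V(M)=N_M+\sum_{i\ne j}\hat R_{M,ij}^2\,1\{\hat R_{M,ij}^2\ge u_M\}.$$
We allow any thresholds $0\le u_M\le c_0\log N/T$ with $c_0$ fixed. The test rejects when $\mathrm{HDA}(M)>z_\lambda=\Phi^{-1}(1-\lambda)$, where $\lambda\in(0,1/2)$ is fixed.

The forward path starts at a nonrandom baseline $M_b$. Since
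$$\mathrm{SR}^2(M\cup\{j\})-\mathrm{SR}^2(M)=\{1+\mathrm{SR}^2(M)\}\,t_{j|M}^2/T,\tag{1}$$
each step adds the factor with the largest $|t_{j|M}|$. Ties go to the smallest index. FSE stops at the first accepted model, or when the candidates run out. BSE then repeatedly deletes the factor whose removal lowers $\mathrm{SR}^2$ least, and stops just before a deletion that would cause rejection. Its output is $M^{F+B}$.

### 2.2 The Effective Number of Models Searched

Fix a nonrandom set $C\subseteq\mathcal F$. A *selection rule* assigns to each pool $A\supseteq C$ a model $\hat S(A)$ with $C\subseteq\hat S(A)\subseteq A$, as a measurable function of $\mathbf F_A$. The rule is *local* if, whenever $C\subseteq S\subseteq A$,
$$\hat S(A)=S\iff \hat S(S)=S\ \text{ and }\ \hat S(S\cup\{j\})=S\ \text{ for all }j\in A\setminus S.\tag{2}$$
Lemma 1 shows that the following two rules are local:

- run the forward path for a given number of steps, with $C=M_b$;
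- run it until it first contains $\mathcal T$, with $C=M_b\cup\mathcal T$.

**Theorem 1 (Dimension-Free Selection Bound).** *Suppose Assumption 1 holds, and let $\hat S=\hat S(\mathcal F)$ come from a local rule. Let $\mathcal S$ be the family of models with $C\subseteq S\subsetneq\mathcal F$, $|S\setminus C|\le k$ and $\|R_S\|\le\Lambda$. For each $S\in\mathcal S$, let $E_S$ be an event with $P(E_S\mid\mathbf F_S)\le q$ almost surely. Then, for every $\theta\in(0,1)$,*
$$P\big(\hat S\in\mathcal S\text{ and }E_{\hat S}\text{ occurs}\big)\le q^{1-\theta}\,(1+\Lambda/\theta)^k .$$

The proof is in Appendix A.3. The theorem places no restriction on $N$, $T$ or $\mu$ beyond what is needed to define the rule.

The event $E_S$ may be a false rejection by any test that is valid given the returns of the model. Examples are the GRS test and the $t$-test for the alpha of a fund outside the pool. Taking $\theta=1/\log\Lambda$ shows that a nominal level $q=\Lambda^{-(1+o(1))k}$ suffices as $\Lambda\to\infty$. For such tests, the search behaves as if it had examined about $\Lambda^k$ models, where a union bound counts about $\binom Nk$.

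### 2.3 A Toy Market

The following *block* shows how the distortion arises. Let $f_1,f_2$ have mean $\tau/\sqrt T$ and variance one, and let $h,w_j,e_i$ be standard normal. All are independent. For a fixed $\epsilon\in(0,1/2]$, the block contains $f_1,f_2$ and
$$\underbrace{v_j=f_1+f_2+h+\epsilon w_j}_{m\text{ proxies}},\qquad \underbrace{r_i=2f_1+h+\epsilon^2e_i}_{n\text{ relatives}}.\tag{3}$$

Only $f_1$ and $f_2$ are risk factors, but the proxies have the highest individual Sharpe ratios. For large $\tau$, the search first takes a proxy $v_J$ whose shock $w_J$ has nearly the largest sample mean. It then takes $f_1$ and $f_2$, and the model is efficient.

The residual of every relative now loads on $-w_J$, whose sample mean is about $\sqrt{2\log m}$ standard errors from zero. For small $\epsilon$, the relatives therefore add about $2n\log m$ to $Q$. Lemma 5 makes this precise.

## 3 Testing Expanded Factor Models

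From now on $C=M_b\cup\mathcal T$, and $S^*$ is the first efficient model on the forward path. This is where FSE ought to stop. The factors in $S^*\setminus C$ are redundant.

Let $\mathcal P(k,\Lambda)$ be the set of markets $(\mu,\Sigma,M_b)$ such that $|C|\le\sqrt N$ and $\|R_S\|\le\Lambda$ for every $S\supseteq C$ with $|S\setminus C|\le k$. Only efficient models are constrained, so the risk factors may be pervasive. Define
$$\mathrm{Size}_N=\sup_{\mathcal P(k,\Lambda)}P\big(|S^*\setminus C|\le k,\ \mathrm{HDA}(S^*)>z_\lambda\big).$$

**Assumption 2 (Rates).** As $N\to\infty$, we have $N\log N=o(T)$, $1\le k=o(\sqrt N)$, $\Lambda\ge1$, and
$$\sqrt2\,k\Lambda\log\Lambda/\sqrt N\to\gamma\in[0,\infty].$$

**Theorem 2 (Exact Worst-Case Size).** *Suppose Assumptions 1 and 2 hold.*

*(i) We have $\limsup\mathrm{Size}_N\le1-\Phi(z_\lambda-\gamma)$.*

*(ii) If also $(k\log N)^3=o(T)$, then*
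$$\mathrm{Size}_N\to1-\Phi(z_\lambda-\gamma).$$
*This limit is approached arbitrarily closely by markets in which $\mathrm{HDA}(C)\to_d N(0,1)$ and, with probability tending to one, every model preceding $S^*$ is rejected.*

The proof is in Appendix A.4. The extra condition in (ii) is automatic when $k\le N^c$ with $c<1/3$, which is the range of model sizes considered by FLWZ.

At the 5% level, the worst-case size is about 26% for $\gamma=1$ and 64% for $\gamma=2$. With bounded $\Lambda$, the test is valid for every $k=o(\sqrt N)$.

Theorem 1 is what makes the upper bound exact. For $k=N^{1/4}$ and $0<\gamma<\infty$, a union bound in its place would give $3\gamma$ instead of $\gamma$. Conversely, Theorem 2 shows that the power of $\Lambda$ in Theorem 1 is sharp. If $\Lambda$ could be replaced there by $\Lambda^a$ with $0<a<1$, the proof of (i) would give $a\gamma$, contradicting (ii).

## 4 Testing Reduced Factor Models

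BSE might seem to solve the problem by deleting the lucky proxy. However, the forward search can offset a lucky proxy by adding an unlucky one. The test then rejects whenever just one of the two is removed, and the backward stage stalls.

**Theorem 3 (Failure of the Backward Stage).** *Let $N\to\infty$ with $T\ge N^2$, and take an empty baseline. Under Assumption 1, let the market consist of one block (3), with*
$$\epsilon=1/2,\qquad \tau=\log N,\qquad m=n=\lfloor\sqrt{N/\log N}\rfloor,$$
*and $N-2m-2$ independent standard normal noise factors. Then $\mathrm{HDA}(\mathcal T)\to_d N(0,1)$, and with probability tending to one FSE holds both risk factors after three steps. Nevertheless,*
$$P(M^{F+B}=\mathcal T)\to0,$$
*and with probability at least $1-\lambda-o(1)$ the model $M^{F+B}$ contains at least $N^{1/12}$ noise factors.*

The proof is in Appendix A.5. The theorem does not contradict the selection consistency theorem of FLWZ, which assumes bounded eigenvalues, larger alphas and a diverging critical value. It concerns a fixed critical value, as used in their empirical work, under dependence that is harmless when the true model is specified in advance.

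## 5 Further Asset Pricing Implications

Tests that are monotone in the model avoid the problem. The two observations below apply the classical principle of coherent simultaneous testing (Gabriel, 1969).

**A monotone HDA test.** Reject $M$ only if $\mathrm{HDA}(S)>z_\lambda$ for every $S$ with $M_b\subseteq S\subseteq M$. An efficient model can then be rejected only if $C$ is rejected. By Lemma 4, the probability of this tends to $\lambda$ when $|C|\le\sqrt N$, $\|R_C\|=o(\sqrt N)$ and $N\log N=o(T)$. This holds however $M$ was chosen. The price is $2^{|M\setminus M_b|}$ evaluations and a possible loss of power.

**The GRS test.** For $T>N$, the quantity
$$N_M\,\mathrm{GRS}(M)=(T-N)\Big\{\frac{1+\mathrm{SR}^2(\mathcal F)}{1+\mathrm{SR}^2(M)}-1\Big\}$$
decreases as $M$ grows. At $M=\mathcal T$ it is distributed as $(T-N)\chi^2_{N-|\mathcal T|}/\chi^2_{T-N}$, with independent numerator and denominator. Comparing $N_M\mathrm{GRS}(M)/N$ with the $F_{N,T-N}$ distribution is therefore valid for all efficient models at once.

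FLWZ report $\mathrm{GRS}=1.60$ for their eight-factor model, with $N=97$ and $T=588$. The adjusted value is $89\times1.60/97\approx1.47$, with a $p$-value of about $0.005$. Under Assumption 1, selection does not account for the GRS rejection of that model.

## 6 Conclusion

For Gaussian returns, the effect of forward selection on tests of the unselected factors is bounded in terms of their residual correlation, whatever their number. For the HDA test this gives the exact worst-case size under the rates of Theorem 2. The test is safe when residual dependence is bounded and the model is small. When similar factors form large clusters, it can reject a correct model because of the search itself, and backward elimination may fail to recover.

The size formula is asymptotic and worst-case, so it does not measure the distortion in a particular data set. Non-Gaussian and serially dependent returns remain open.

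## References

Andrews, I., T. Kitagawa and A. McCloskey (2024). Inference on winners. *Quarterly Journal of Economics* 139, 305–358.

Bachoc, F., G. Blanchard and P. Neuvial (2018). On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics* 12.

Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. *Annals of Statistics* 41, 802–837.

Bousquet, O., S. Hanneke, S. Moran and N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *Conference on Learning Theory*.

Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

Clarkson, K. and P. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4, 387–421.

Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

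Feng, G., W. Lan, H. Wang and J. Zhang (2026). Selecting and testing asset pricing models: A stepwise approach. arXiv:2601.10279.

Fithian, W., J. Taylor, R. Tibshirani and R. J. Tibshirani (2015). Selective sequential model selection. arXiv:1512.02565.

Gabriel, K. R. (1969). Simultaneous test procedures: Some theory of multiple comparisons. *Annals of Mathematical Statistics* 40, 224–250.

Gärtner, B., J. Matoušek, L. Rüst and P. Škovroň (2008). Violator spaces: Structure and algorithms. *Discrete Applied Mathematics* 156.

Gibbons, M., S. Ross and J. Shanken (1989). A test of the efficiency of a given portfolio. *Econometrica* 57, 1121–1152.

Harvey, C. and Y. Liu (2021). Lucky factors. *Journal of Financial Economics* 141, 413–435.

Jensen, T., B. Kelly and L. Pedersen (2023). Is there a replication crisis in finance? *Journal of Finance* 78.

Kapetanios, G., V. Sarafidis and A. Ventouri (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

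Lo, A. and A. C. MacKinlay (1990). Data-snooping biases in tests of financial asset pricing models. *Review of Financial Studies* 3, 431–467.

Pesaran, M. H. and T. Yamagata (2024). Testing for alpha in linear factor pricing models with a large number of securities. *Journal of Financial Econometrics* 22, 407–460.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association* 104, 1512–1524.

## Appendix A. Proof of Theorems

### A.1 Notation and Standard Facts

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. "With high probability" (w.h.p.) means with probability tending to one. Assumption 1 holds throughout.

A tilde denotes $\sqrt T$ times a sample mean. With population slopes $\beta_{j|M}$, the *score* of $j$ given $M$ is
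$$\zeta_{j|M}=(\tilde F_j-\beta_{j|M}^\top\tilde F_M)/\sigma_{j|M}\sim N(\sqrt T\alpha_{j|M}/\sigma_{j|M},\,1).$$

We use the following known results.

**(F1)** (Chen, Dafnis and Paouris, 2015, Theorem 1(i).) Let $X_1,\dots,X_d$ be jointly centered Gaussian vectors whose joint covariance matrix is $\preceq\Lambda\operatorname{diag}(\operatorname{Cov}X_1,\dots,\operatorname{Cov}X_d)$. For nonnegative measurable $\phi_j$,
$$E\prod_j\phi_j(X_j)\le\prod_j\{E\phi_j(X_j)^\Lambda\}^{1/\Lambda}.$$

**(F2)** (Gaussian concentration.) For a standard normal vector $\xi$ and a fixed matrix $A$, we have $P(\|A\xi\|>\|A\|_F+\sqrt{2x}\,\|A\|)\le e^{-x}$.

**(F3)** (Davidson and Szarek, 2001.) For $d\le\nu$, the singular values of a $\nu\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt\nu$ with probability at least $1-2e^{-s^2/2}$.

**(F4)** For independent nonnegative $X_l$,
$$P\Big\{\sum_l(X_l-EX_l)\le-s\Big\}\le\exp\Big\{-s^2\big/\Big(2\sum_lEX_l^2\Big)\Big\}.$$

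**(F5)** As $m\to\infty$, the maximum of $m$ independent standard normals, divided by $\sqrt{2\log m}$, tends to one in $L^2$. The sum of their maximum and minimum tends to zero in probability.

### A.2 Useful Lemmas

**Lemma 1.** *The two forward rules of Section 2.2 are local. A path that exhausts its pool is understood to return the whole pool.*

*Proof.* In both rules, the stopping condition depends only on the current model. Property (2) is trivial for $A=S$, so let $A\ne S$.

If $\hat S(A)=S$, the winner of every round lies in $S$. It also wins that round in any smaller pool containing $S$. Such a pool therefore gives the same path and the same stopping point.

Conversely, suppose the right side of (2) holds. For each $j\in A\setminus S$, the path in $S\cup\{j\}$ uses only members of $S$, so it equals the path in $S$. Thus $j$ loses every round of that path. The stopping condition holds at $S$, because the pool $S\cup\{j\}$ is not exhausted. By induction over rounds, the path in $A$ is the same. ∎

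**Lemma 2.** *Let $\Omega$ be positive definite, and suppose $(1-\eta)\Omega\preceq\hat\Omega\preceq(1+\eta)\Omega$ with $\eta\le1/2$. For an index set $U$, let $b=\Omega_{UU}^{-1}\Omega_{UU^c}$, and let $\Omega_{\cdot|U}$ be the Schur complement of $\Omega_{UU}$. Define $\hat b$ and $\hat\Omega_{\cdot|U}$ likewise.*

*(a) We have $(1-\eta)\Omega_{\cdot|U}\preceq\hat\Omega_{\cdot|U}\preceq(1+\eta)\Omega_{\cdot|U}$. The diagonal entries of the two Schur complements, and the spectral and Frobenius norms of their correlation matrices, agree up to factors $1+O(\eta)$.*

*(b) For every vector $u$, we have $\|\Omega_{\cdot|U}^{-1/2}(\hat b-b)^\top u\|\le2\eta\|\Omega_{UU}^{-1/2}u\|$.*

*Proof.* Schur complements are monotone in $\preceq$, and so are both norms on positive semidefinite matrices. Changing the diagonal normalization alters either norm by a factor $1+O(\eta)$. This gives (a).

For (b), change coordinates to $\big(\Omega_{UU}^{-1/2}x_U,\ \Omega_{\cdot|U}^{-1/2}(x_{U^c}-b^\top x_U)\big)$. Then $\Omega$ becomes $I$, and $\hat\Omega$ becomes $I+A$ with $\|A\|\le\eta$. In these coordinates the sample regression coefficient is
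$$\Omega_{UU}^{1/2}(\hat b-b)\Omega_{\cdot|U}^{-1/2}=(I+A_{UU})^{-1}A_{UU^c},$$
whose norm is at most $\eta/(1-\eta)$. ∎

**Lemma 3.** *Let $K\ge1$ and $B^2=T\mu^\top\Sigma^{-1}\mu+K\log N=o(T)$. Then w.h.p., uniformly over $|M|\le K$ and $j\notin M$,*
$$|\zeta_{j|M}|=O(B),\qquad \mathrm{SR}^2(M)=O(B^2/T),$$
$$|t_{j|M}-\zeta_{j|M}|=O\big(B\sqrt{K\log N/T}+B^3/T\big).$$

*Proof.* Apply (F2), (F3) and a union bound to all sets $A$ with $|A|\le K+1$. W.h.p., every such set satisfies $\|\Sigma_{AA}^{-1/2}\tilde F_A\|=O(B)$, and $\hat\Sigma_{AA}$ satisfies the hypothesis of Lemma 2 with $\eta=O(\sqrt{K\log N/T})$. The first two claims follow.

With $A=M\cup\{j\}$ and $U=M$, Lemma 2 gives $\sqrt T\hat\alpha_{j|M}/\sigma_{j|M}=\zeta_{j|M}+O(\eta B)$ and $\hat\sigma_{j|M}/\sigma_{j|M}=1+O(\eta)$. Substituting these in the definition of $t_{j|M}$ gives the third claim. ∎

**Lemma 4.** *Suppose $N\log N=o(T)$.*

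*(a) W.h.p., $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $\eta=O(\sqrt{N/T})$, and $V(M)=(1+o(1))\|R_M\|_F^2$ uniformly over $|M|\le N/2$.*

*(b) Let $M$ be a nonrandom efficient model with $|M|\le\sqrt N$ and $\|R_M\|=o(\sqrt N)$. Then both $\{Q(M)-N_M\}/(\sqrt2\|R_M\|_F)$ and $\mathrm{HDA}(M)$ converge in distribution to $N(0,1)$.*

*Proof.* (a) The first claim follows from (F3). Lemma 2(a) then gives $\|\hat R_M\|_F=(1+o(1))\|R_M\|_F$ for all $M$. Thresholding removes at most $c_0N^2\log N/T=o(N)$ from $\|\hat R_M\|_F^2$, whereas $\|R_M\|_F^2\ge N/2$.

(b) Let $\omega_j=\hat\sigma_{j|M}^2/\sigma_{j|M}^2$. By normal regression theory, $Q(M)=\sum_jg_j^2/\omega_j$, where $g\sim N(0,R_M)$ is independent of $\omega$. The variables $T\omega_j$ form the diagonal of a Wishart matrix with scale $R_M$ and $T-|M|-1$ degrees of freedom. By (a) and Lemma 2, $\max_j|\omega_j-1|\to_p0$.

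Given $\omega$, the statistic $Q(M)$ is a weighted sum of independent $\chi_1^2$ variables. The weights have sum $\sum_j\omega_j^{-1}$, sum of squares $(1+o_p(1))\|R_M\|_F^2$, and maximum $o_p(\sqrt N)$. Lyapunov's theorem therefore applies.

It remains to check the centering. Write
$$\sum_j(\omega_j^{-1}-1)=\sum_j(1-\omega_j)+\sum_j(1-\omega_j)^2/\omega_j .$$
The first sum has mean $N_M(|M|+1)/T=o(\sqrt N)$ and variance at most $2\|R_M\|_F^2/T$. The second is $O_p(N/T)$. Both are $o_p(\|R_M\|_F)$. ∎

The *block market* has an empty baseline and consists of $k$ independent copies of (3), with $\tau=\sqrt k\log N$, and $N_0=N-k(m+n+2)$ independent standard normal noise factors. Its set $\mathcal T$ consists of the $2k$ copies of $f_1$ and $f_2$. Put
$$\rho=(1+\epsilon^2)^{-1},\qquad\kappa=\rho^2/(\rho+\epsilon^2).$$

If a model meets a block in $\{f_1,f_2,v_J\}$, then regressing $h$ on $h+\epsilon w_J$ gives the scores
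$$\zeta(r_i)=\frac{\rho\epsilon\tilde h-\rho\tilde w_J+\epsilon\tilde e_i}{\sqrt{\rho+\epsilon^2}},\qquad \zeta(v_j)=\frac{\rho\epsilon\tilde h-\rho\tilde w_J+\tilde w_j}{\sqrt{1+\rho}}\quad(j\ne J).\tag{A.1}$$

**Lemma 5.** *In the block market, suppose that $m\to\infty$, $k(m+n)=o(\sqrt N)$, $\sqrt N=O(kn\log N)$, $N\log N=o(T)$ and $(k\log N)^3=o(T)$.*

*(a) W.h.p., $S^*$ consists of $\mathcal T$ and one proxy $v_J$ from each block, with $\tilde w_J\ge\max_j\tilde w_j-o(1)$ uniformly over blocks.*

*(b) W.h.p., every model preceding $S^*$ on the path is rejected.*

*(c) There are variables $Z_N\to_dN(0,1)$ such that, w.h.p.,*
$$\mathrm{HDA}(S^*)\ge Z_N+(\kappa+o_p(1))\sqrt2\,kn\log m/\sqrt N .$$

*Proof.* Apply Lemma 3 with $K=3k$ and $B=O(k\log N)$. W.h.p., $t_{j|M}=\zeta_{j|M}+o(1)$ for all $|M|\le3k$. Since $N_M\le\|R_M\|_F^2\le N+k(m+n+2)^2$, Lemma 4(a) also gives, w.h.p.,
$$V(M)=(1+o(1))N\quad\text{uniformly over }|M|\le\sqrt N.\tag{A.2}$$

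(a) Call the intersection of a model with a block the *state* of that block. Measure alphas in units of $\tau/\sqrt T$, and call $\alpha^2/\sigma^2$ the *gain* of a candidate. It depends only on the state of the candidate's block. With $s=3+\epsilon^2$, direct calculation gives the following gains.

| State | Risk factor | Proxy | Relative |
|---|---|---|---|
| $\emptyset$ | $1$ | $4/s\ge16/13$ | $4/(5+\epsilon^4)$ |
| $\{v_J\}$ | $\dfrac{(1+\epsilon^2)^2}{s(2+\epsilon^2)}\ge\dfrac16$ | $\dfrac{4\epsilon^2}{s(6+\epsilon^2)}\le\dfrac1{18}$ | $\dfrac{4\epsilon^4/s^2}{5+\epsilon^4-9/s}\le\dfrac1{72}$ |

In state $\{v_J,f_1\}$ or $\{v_J,f_2\}$, the missing risk factor has the strictly largest gain, because it alone makes the block efficient. In state $\{v_J,f_1,f_2\}$ all gains vanish, as do those of the noise factors. The gains take finitely many values, which depend only on $\epsilon$.

Each block has $4m+1$ states of these types, so they generate at most $N(4m+1)$ distinct scores. W.h.p. each score is within $O(\sqrt{\log N})=o(\tau)$ of its mean $\pm\tau\sqrt{\text{gain}}$. By induction, every step up to $S^*$ takes a candidate of maximal gain within some incomplete block. Each block therefore receives one proxy and then its two risk factors.

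In state $\emptyset$, the score of $v_j$ is $(\tilde f_1+\tilde f_2+\tilde h+\epsilon\tilde w_j)/\sqrt s$, which is positive on this event. Hence the chosen proxy maximizes $\tilde w_j$ up to $o(1)$.

(b) Consider the path run without the noise factors. It is independent of them, and by (a) it agrees w.h.p. with the actual path for $3k$ steps.

Condition on the block returns, and let $M$ be any model reached in these steps. The $t_{l|M}^2$ of the noise factors are i.i.d. Each is $T/\nu$ times a squared Student variable with $\nu=T-|M|-1$ degrees of freedom. Their mean is $T/(\nu-2)\ge1$, and their second moment is bounded. By (F4) and a union bound, w.h.p. their sum is at least $N_0-O(\sqrt{N\log N})$ at all of these models.

In the states $\emptyset$, $\{v_J\}$, $\{v_J,f_1\}$ and $\{v_J,f_2\}$, a relative has alpha
$$2,\qquad \frac{2\epsilon^2}{s},\qquad -\frac1{2+\epsilon^2},\qquad 2-\frac3{2+\epsilon^2},$$
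respectively. None is zero. An incomplete block therefore adds at least $cn\tau^2\ge c'\sqrt N\log N$ to $Q(M)$, for constants $c,c'>0$. Since $N_M-N_0=o(\sqrt N)$, equation (A.2) shows that $\mathrm{HDA}(M)\to\infty$ uniformly over the models preceding $S^*$.

(c) At step $3k$ of the same auxiliary path, the noise terms have mean $1+O(k/T)$, variance tending to $2$, and bounded fourth moments. Since $Nk/T=o(\sqrt N)$, their sum minus $N_0$, divided by $\sqrt{2N}$, tends to $N(0,1)$.

Next apply the triangle inequality to (A.1). The root mean square of the $t$-ratios of the $kn$ relatives is $\sqrt\kappa$ times the root mean square over blocks of $\max_j\tilde w_j$, plus $O_p(1)$. By (F5), the relatives contribute $(2\kappa+o_p(1))kn\log m$ to $Q(S^*)$. The remaining proxies contribute a nonnegative amount. The claim follows from (A.2). ∎

### A.3 Proof of Theorem 1

For $S\supseteq C$, call $j\notin S$ a challenger if $\hat S(S\cup\{j\})\ne S$. Let $X_S$ be the number of challengers, and put
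$$H_S=E(X_S\mid\mathbf F_S),\qquad I_S=1\{\hat S(S)=S\}.$$
Both $H_S$ and $I_S$ are functions of $\mathbf F_S$. The proof has three steps.

**Step I (few models expect few challengers).** Fix $p\in(0,1)$. Form a random pool $A$ from $C$ by including each other factor independently with probability $p$, independently of the data. By (2), the conditional probability that $\hat S(A)=S$, given the data, is
$$I_S\,p^{|S\setminus C|}(1-p)^{X_S}.$$
These probabilities sum to one over $S$. Jensen's inequality gives $E\{(1-p)^{X_S}\mid\mathbf F_S\}\ge(1-p)^{H_S}$. Taking expectations and keeping only $S\in\mathcal S$, we obtain
$$\sum_{S\in\mathcal S}E\{I_S(1-p)^{H_S}\}\le p^{-k}.\tag{A.3}$$

**Step II (a model that expects many challengers is rarely selected).** Fix $S\in\mathcal S$ and condition on $\mathbf F_S$. The standardized population residual series $\xi_j\in\mathbb R^T$, $j\notin S$, are jointly centered Gaussian with covariance $R_S\otimes I_T\preceq\Lambda I$.

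Whether $j$ is a challenger now depends only on $\xi_j$. Let $\pi_j$ be the conditional probability that it is one. Applying (F1) to the indicators of the complementary events gives
$$P(\hat S=S\mid\mathbf F_S)=I_S\,P(X_S=0\mid\mathbf F_S)\le I_S\prod_{j\notin S}(1-\pi_j)^{1/\Lambda}\le I_S\,e^{-H_S/\Lambda}.$$

**Step III (combination).** By Step II and the hypothesis on $E_S$,
$$P(\hat S=S,\ E_S\mid\mathbf F_S)\le I_S\min\{q,e^{-H_S/\Lambda}\}\le q^{1-\theta}I_S\,e^{-\theta H_S/\Lambda}.$$
Take expectations, sum over $\mathcal S$, and use (A.3) with $1-p=e^{-\theta/\Lambda}$. The theorem follows because
$$p^{-1}=1+(e^{\theta/\Lambda}-1)^{-1}\le1+\Lambda/\theta .\qquad∎$$

### A.4 Proof of Theorem 2

Steps I–III prove the upper bound, and Step IV proves the lower bound.

For the upper bound we may assume $\gamma<\infty$. We may also assume $\Lambda\to\infty$. This is automatic if $\gamma>0$, and if $\gamma=0$ we can enlarge $\Lambda$ slowly without changing $\gamma$. It follows that $k\Lambda=o(\sqrt N)$. Take an arbitrary sequence of markets in $\mathcal P(k,\Lambda)$.

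Let $\Omega$ and $\hat\Omega$ be the population and sample residual covariance matrices given $C$. Let $\iota\in\mathbb R^T$ be the unit vector along the residual of $(1,\dots,1)^\top$ after projection on the columns of $\mathbf F_C$. Since $C$ is efficient,
$$a:=\frac{\sqrt T\,\hat\alpha_{\cdot|C}}{\sqrt{1+\mathrm{SR}^2(C)}}=\mathbf F_{C^c}^\top\iota\sim N(0,\Omega).$$

Let $\mathcal G$ be the event on which the conclusions of Lemma 4(a) hold and
$$\|\Omega_{UU}^{-1/2}a_U\|^2\le c_1k\log N\quad\text{for all }|U|\le k.$$
By (F2) and a union bound, $P(\mathcal G)\to1$ for a large constant $c_1$. On $\mathcal G$, Lemma 2 applies to $(\Omega,\hat\Omega)$ with $\eta=O(\sqrt{N/T})$.

**Step I (comparison with the fixed model $C$).** Fix $S\supseteq C$, and let $U=S\setminus C$ have at most $k$ elements. Take $b,\hat b$ as in Lemma 2. For $j\notin S$, set
$$y_j=(a_j-\hat b_j^\top a_U)/\hat\sigma_{j|S},\qquad \hat d_j=\hat\sigma_{j|S}/\hat\sigma_{j|C}\le1,\qquad \hat D=\operatorname{diag}(\hat d_j).$$

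The omitted variable formula gives $\hat\alpha_{j|S}=\hat\alpha_{j|C}-\hat b_j^\top\hat\alpha_{U|C}$. Since $\mathrm{SR}^2(S)\ge\mathrm{SR}^2(C)$, it follows that $Q(S)\le\|y\|^2$. Moreover,
$$t_{j|C}=\hat d_jy_j+\hat b_j^\top a_U/\hat\sigma_{j|C}.$$

Let $\hat P$ be the orthogonal projection on the column space of the matrix with rows $\hat b_j^\top/\hat\sigma_{j|C}$. It has rank at most $k$, and $Q(C)\ge\|(I-\hat P)\hat Dy\|^2$. Therefore
$$Q(S)-Q(C)\le y^\top Wy,\qquad W=I-\hat D^2+\hat D\hat P\hat D,\qquad 0\preceq W\preceq I.\tag{A.4}$$

The matrix $\hat L=(\hat R_C)_{\cdot U}(\hat R_C)_{UU}^{-1}(\hat R_C)_{U\cdot}$ has rank at most $k$ and satisfies $0\preceq\hat L\preceq\hat R_C$. Its diagonal entries outside $U$ are $1-\hat d_j^2$. Hence, on $\mathcal G$,
$$\sum_{j\notin S}(1-\hat d_j^2)\le k\|\hat R_C\|\le(1+o(1))k\Lambda.\tag{A.5}$$

For the population versions $D$ and $L$, the matrix $R_C-L$ is $DR_SD$ bordered by zeros. Thus
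$$\|R_S\|_F\ge\|R_C\|_F-\sqrt k\,\Lambda=(1-o(1))\|R_C\|_F.\tag{A.6}$$

**Step II (a conditional tail bound).** Let $\Xi$ be the $T\times N_S$ matrix of population residuals given $S$. Put
$$g=\operatorname{diag}(\sigma_{j|S})^{-1}\Xi^\top\iota,\qquad \Delta=\operatorname{diag}(\sigma_{j|S})^{-1}(\hat b-b)^\top a_U,\qquad\Gamma=\operatorname{diag}(\sigma_{j|S}/\hat\sigma_{j|S}).$$
Since $a_{S^c}-b^\top a_U=\Xi^\top\iota$, we have $y=\Gamma(g-\Delta)$.

Let $\Pi$ project on the orthogonal complement of the constant vector and the columns of $\mathbf F_C$. The matrix $\hat\Omega$ is a function of $\mathbf F_S$ and $\Pi\Xi$, and $\Pi\iota=0$. Consequently $g\sim N(0,R_S)$ given $(\mathbf F_S,\hat\Omega)$.

The matrix $G=\Gamma W\Gamma$ is a function of $\hat\Omega$. By (F2), the event
$$E_S=\Big\{\sqrt{g^\top Gg}>\sqrt{\operatorname{tr}(GR_S)}+\sqrt{2x\Lambda\|G\|}\Big\}$$
satisfies $P(E_S\mid\mathbf F_S)\le e^{-x}$.

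On $\mathcal G$, the following bounds hold uniformly in $S$. First, $\|G\|\le\|\Gamma\|^2=1+o(1)$. Second, (A.5) and the rank bound on $\hat P$ give
$$\operatorname{tr}(GR_S)\le\|\Gamma\|^2\Big\{\sum_j(1-\hat d_j^2)+k\Lambda\Big\}\le3k\Lambda .$$
Third, Lemma 2(b) and $N\log N=o(T)$ give
$$\|\Delta\|^2\le4\Lambda\eta^2c_1k\log N=o(k\Lambda).$$

Substituting in (A.4), we find that on $\mathcal G\setminus E_S$,
$$Q(S)-Q(C)\le\big\{(1+o(1))\sqrt{2x\Lambda}+O(\sqrt{k\Lambda})\big\}^2.\tag{A.7}$$

**Step III (the selected model).** Fix $\delta>0$, and choose $x=(1+\delta)k\log\Lambda$ and $\theta=1/\log\Lambda$. Lemma 1 and Theorem 1 give
$$P\big(|S^*\setminus C|\le k,\ E_{S^*}\big)\le\exp\{-(1-\theta)x+k\log(1+\Lambda\log\Lambda)\}\to0.$$

Suppose that $\mathcal G$ holds, $|S^*\setminus C|\le k$, and $E_{S^*}$ fails. By (A.6), (A.7) and Lemma 4(a), rejection of $S^*$ implies
$$Q(C)-N_C>(1-o(1))\sqrt2\,z_\lambda\|R_C\|_F-k-(2+2\delta+o(1))k\Lambda\log\Lambda .$$
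Divide by $\sqrt2\|R_C\|_F$ and use $\|R_C\|_F^2\ge N-\sqrt N$. By Lemma 4(b), the probability of this inequality is at most $1-\Phi\{z_\lambda-(1+\delta)\gamma\}+o(1)$. The sequence of markets and $\delta$ were arbitrary, so (i) follows.

**Step IV (attainment).** If $\gamma=0$, take $\mu=0$, $\Sigma=I$ and an empty baseline. Then $S^*=C$, and Lemma 4(b) applies.

If $0<\gamma<\infty$, then $\Lambda\to\infty$. Take the block market with
$$m=\lfloor\Lambda/\log\Lambda\rfloor,\qquad n=\lfloor\Lambda\rfloor-m.$$
For every efficient $S$, the matrix $R_S$ is block diagonal with blocks of size at most $\Lambda$, so $\|R_S\|\le\Lambda$. Also $|C|=2k\le\sqrt N$ for large $N$. The market therefore lies in $\mathcal P(k,\Lambda)$.

The hypotheses of Lemma 5 hold, and $n\log m\sim\Lambda\log\Lambda$. By parts (a) and (c) of that lemma,
$$\liminf\mathrm{Size}_N\ge1-\Phi(z_\lambda-\kappa\gamma).$$
As $\epsilon\downarrow0$, we have $\kappa\to1$. Lemmas 4(b) and 5(b) give the two further properties claimed in (ii).

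If $\gamma=\infty$, fix $0<\gamma'<\infty$, and choose $\Lambda'\le\Lambda$ with $\sqrt2\,k\Lambda'\log\Lambda'=\gamma'\sqrt N$. Apply the previous case to $\mathcal P(k,\Lambda')\subseteq\mathcal P(k,\Lambda)$, and let $\gamma'\to\infty$. ∎

### A.5 Proof of Theorem 3

This is the block market with $k=1$ and $\rho=0.8$, and it satisfies the hypotheses of Lemma 5. Since $\|R_{\mathcal T}\|\le2m=o(\sqrt N)$, Lemma 4(b) gives $\mathrm{HDA}(\mathcal T)\to_dN(0,1)$. By Lemma 5, FSE reaches $\mathcal T\cup\{v_J\}$ in three steps w.h.p.

Write $\ell=\sqrt{\log N}$, so that $\sqrt{2\log m}\sim\ell$. Let $Z_1,\dots,Z_{N_0}$ be the scores of the noise factors. They are i.i.d. standard normal and do not depend on the model. All statements below hold w.h.p.

**Step I (the statistic at small efficient models).** Let $K=\lceil N^{1/8}\rceil$. Since $T\ge N^2$, Lemma 3 gives $t_{j|M}=\zeta_{j|M}+O(K\log N/N)$ for $|M|\le K$. Replacing $t$-ratios by scores thus changes $Q(M)$ by $O\{(K\log N)^{3/2}\}=o(\sqrt N)$. The noise factors inside $M$ have squared scores summing to $O(K\log N)=o(\sqrt N)$.

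Put $Z=\sum_l(Z_l^2-1)/\sqrt{2N}$, so that $Z\to_dN(0,1)$. By (A.2), uniformly over $M\supseteq\mathcal T$ with $|M|\le K$,
$$\mathrm{HDA}(M)=Z+(1+o(1))\frac{Y(M)}{\sqrt{2N}}+o_p(1),\tag{A.8}$$
where $Y(M)$ is the sum of the squared scores of the unselected proxies and relatives. It depends only on the state of the block. Three states matter.

1. In state $\mathcal T$, we have $EY=2m$, so $\mathrm{HDA}(M)=Z+o_p(1)$.
2. In state $\mathcal T\cup\{v_j\}$ with $|\tilde w_j|=(1+o(1))\ell$, equation (A.1) gives $Y\ge(\kappa+o_p(1))n\log N$. This is of larger order than $\sqrt N$, so $M$ is rejected.
3. In state $\mathcal T\cup\{v_j,v_{j'}\}$, symmetry makes each block score a fixed linear combination of $\tilde h$, $\tilde w_j+\tilde w_{j'}$ and the candidate's own scaled shock. If $\tilde w_j+\tilde w_{j'}=o_p(1)$, then $Y=O_p(m)$ and $\mathrm{HDA}(M)=Z+o_p(1)$.

**Step II (the forward stage).** While the block is in state $\mathcal T\cup\{v_J\}$ and $|M|\le K$, the model is rejected and FSE continues.

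By (A.1) and (F5), the absolute scores of the relatives are at most $(1.3/\sqrt{1.05}+o(1))\ell<1.3\ell$. The proxy scores are at most $(0.2+o(1))\ell$. Their minimum is $-(\sqrt{1.8}+o(1))\ell$, attained at the smallest $\tilde w_j$.

Since $\sqrt{1.8}>1.3$, FSE adds only noise factors until it adds a proxy $v_{J'}$ with $\tilde w_{J'}=\min_j\tilde w_j+o(1)$. By then it has added every member of
$$\mathcal N=\{l:Z_l^2\ge1.82\log N\},$$
and no noise factor with $Z_l^2\le1.78\log N$.

Normal tail bounds show that at most $N^{0.11}$ noise factors have $Z_l^2>1.78\log N$. The model size therefore stays below $K$, as required. The variable $|\mathcal N|$ is binomial with mean of order $N^{0.09}/\ell$, so $|\mathcal N|\ge N^{1/12}$.

By (F5), $\tilde w_J+\tilde w_{J'}=o_p(1)$. Fix $\delta>0$. On the event $\{Z<z_\lambda-\delta\}$, case 3 of Step I shows that FSE stops as soon as $v_{J'}$ enters.

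**Step III (the backward stage).** Remain on this event. By (1) and Lemma 3, BSE proposes a factor that minimizes $t_{j|M\setminus\{j\}}^2$ up to a factor $1+o(1)$. While the block is in state $\mathcal T\cup\{v_J,v_{J'}\}$, the values of this quantity are as follows.

- For a noise factor, it is $Z_l^2+o(1)$.
- For $v_J$ and for $v_{J'}$, it is $(1.8+o(1))\log N$, by (A.1).
- For $f_1$ and for $f_2$, it is of order $\log^2N$.

For the last claim, deleting a risk factor makes the model inefficient, so the mean of its score is a fixed nonzero multiple of $\tau$. Its random part is one of $O(m^2)$ standard normal variables, and hence is $O(\ell)$.

BSE therefore deletes only noise factors outside $\mathcal N$ before it proposes $v_J$ or $v_{J'}$. By case 2 of Step I, either deletion causes rejection, and BSE stops. Thus $\mathcal N\subseteq M^{F+B}$ on $\{Z<z_\lambda-\delta\}$. Letting $\delta\downarrow0$ proves the claim about noise factors.

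On $\{Z>z_\lambda+\delta\}$, case 1 shows that $\mathcal T$ is rejected. The procedure returns either an accepted model or a model that exhausted the candidates, so it cannot return $\mathcal T$. Hence
$$\limsup P(M^{F+B}=\mathcal T)\le\Phi(z_\lambda+\delta)-\Phi(z_\lambda-\delta),$$
and letting $\delta\downarrow0$ completes the proof. ∎
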